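# Strong Additivity and Non-Additivity of the Rényi-2 Entanglement of Purification

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rényi entanglement of purification of order $p>1$ is determined by a constrained output norm $\upsilon_p$ of a completely positive map. Faraji and Baghali Khanian proved that $\upsilon_2(\mathcal N)$ is multiplicative under tensor powers when $\mathcal N^\dagger\circ\mathcal N=a\,\mathrm{id}+b\operatorname{Tr}[\cdot]I$ with $a,b\ge0$. We weaken the hypothesis and strengthen the conclusion. If $\mathcal N^\dagger\circ\mathcal N$, or the same composition for the complementary map, is entanglement breaking, then $\upsilon_2(\mathcal N\otimes\Omega)=\upsilon_2(\mathcal N)\upsilon_2(\Omega)$ for every completely positive map $\Omega$. This covers their class and all bipartite states of rank at most two. We also compute the Rényi-2 entanglement of purification of every Werner state between the maximally mixed and the symmetric state, in every dimension, and prove that it is additive with an arbitrary second state. Finally, we show that additivity fails in general, at $p=2$ and at every $p\in(1,\infty]$. The violation is unbounded, and at $p=2$ two copies of a state can cost at most $7/4+o(1)$ times as much as one.

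## I. Introduction and Problem Statement

The entanglement of purification of Terhal, Horodecki, Leung and DiVincenzo [1] is the least entanglement of a pure state from which a given mixed state is obtained by discarding local ancillas. For a state $\rho^{AC}$, its Rényi version is
$$
\mathrm{EoP}_p(\rho)=\inf_{\varphi}S_p(AE)_\varphi ,
$$
where $\varphi^{ACEE'}$ ranges over purifications of $\rho$. All systems in this paper are finite dimensional.

Faraji and Baghali Khanian [2] recast this as a norm problem. Fix a purification $\psi^{ACB}$ and write $\psi^{AB}=(\Omega\otimes\mathrm{id})(\Phi^{B'B})$, with $\Phi$ maximally entangled and $\Omega$ completely positive (CP). For $1<p\le\infty$,
$$
\mathrm{EoP}_p(\rho)=\frac{p}{1-p}\log\upsilon_p(\Omega),\qquad
\upsilon_p(\Omega):=\sup_{\Lambda\ \mathrm{CPTP}}\|(\Omega\otimes\Lambda)(\Phi)\|_p, \tag{1}
$$
with prefactor $-1$ at $p=\infty$. We also write $\upsilon_p(\rho)$ for this number. Additivity of $\mathrm{EoP}_p$ is thus multiplicativity of $\upsilon_p$. The general theorem of [2] gives $\upsilon_2(\mathcal N^{\otimes n})=\upsilon_2(\mathcal N)^n$ whenever
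$$
\mathcal N^\dagger\circ\mathcal N=a\,\mathrm{id}+b\operatorname{Tr}[\cdot]\,I_d,\qquad a,b\ge0. \tag{2}
$$
The same paper leaves open the case of the Werner states
$$
W(t)=\frac{1-t}{d^2}I+\frac td\,\Pi,\qquad -\frac1{d-1}\le t\le\frac1{d+1},
$$
where $\Pi$ is the swap on $\mathbb C^d\otimes\mathbb C^d$.

Several results have followed. Faraji [3] computed $\mathrm{EoP}_2$ at the symmetric endpoint $t=1/(d+1)$ and proved additivity for products of such states. Negari and Baghali Khanian [4] showed that classical two-qubit states violate additivity for $0\le p<1$, and are additive with classical partners for $p\ge2$. At $p=1$, Baghali Khanian and Negari [5] proved non-additivity for some two-qubit Werner states, following the numerical work [6]; an earlier argument [7] is disputed in [5].

For the unconstrained norm $\nu_p(\Omega)=\max_\sigma\|\Omega(\sigma)\|_p$, multiplicativity fails for every $p>1$ [8, 9]. Those counterexamples use a pure entangled input, whereas (1) requires the input to be maximally mixed on average. To our knowledge, it has remained open whether $\mathrm{EoP}_2$ is additive on all states.

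Call a CP map $\mathcal N$ *strongly multiplicative* if
$$
\upsilon_2(\mathcal N\otimes\Omega)=\upsilon_2(\mathcal N)\,\upsilon_2(\Omega)\qquad\text{for every CP map }\Omega .
$$
The associated state is then additive with every other state. Multiplicativity under tensor powers follows by induction. We prove three results.

First, for all $d\ge2$ and $0\le t\le1/(d+1)$, we compute $\mathrm{EoP}_2(W(t))$ and show that the associated map is strongly multiplicative (Theorems 4 and 6). This extends [3] from one point to an interval, and to arbitrary partners.

Second, $\mathcal N$ is strongly multiplicative whenever $\mathcal N^\dagger\circ\mathcal N$ or $(\mathcal N^c)^\dagger\circ\mathcal N^c$ is entanglement breaking, where $\mathcal N^c$ is the complementary map (Theorem 7). This includes all maps satisfying (2), all maps with qubit input, and all entanglement-breaking maps (Corollary 8).

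Third, no such theorem holds for all maps. For every $1<p\le\infty$ there are states $\rho_d$ with $\mathrm{EoP}_p(\rho_d)\to\infty$ and
$$
\mathrm{EoP}_p(\rho_d\otimes\rho_d)\le\Big(\frac32+\frac1{2p}+o(1)\Big)\,\mathrm{EoP}_p(\rho_d)
$$
as $d\to\infty$ (Theorem 13). The proof transfers the counterexamples of [8, 9] to the constrained problem.

Section II evaluates the norm for Werner states, and Section III proves its strong multiplicativity. Section IV gives the general criterion, and Section V the counterexamples. Section VI lists open problems.

## II. Norm of the Werner Map

### A. The norm in terms of matrix families

Let $M=(M_i)_{i\in J}$ be a finite family of matrices of a common size. Put $M(v)=\sum_iv_iM_i$ and $e_{ij}=|i\rangle\langle j|$, and define
$$
\Omega_M(e_{ij})=M_iM_j^\dagger .
$$
By Stinespring's theorem every CP map has this form, and the family $(M_i^T)$ gives a complementary map. The map $\Omega_M$ is trace preserving exactly when $M$ is orthonormal for $\langle X,Y\rangle=\operatorname{Tr}X^\dagger Y$. Since $(\Omega_M\otimes\Omega_V)(\Phi)=XX^\dagger/|J|$ with $X=\sum_iM_i\otimes V_i$, we have
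$$
\upsilon_p(\Omega_M)=\frac1{|J|}\sup_{V\text{ orthonormal}}\Big\|\sum_iM_i\otimes V_i\Big\|_{2p}^2,
\qquad
\nu_p(\Omega_M)=\max_{|v|=1}\|M(v)\|_{2p}^2. \tag{3}
$$
If $\sum_i\|M_i\|_2^2=|J|$, then $\Omega_M$ is associated through (1) with the state $|J|^{-1}\sum_i|M_i\rangle\langle M_i|$. Here $|M\rangle=\sum_{a,c}M_{ac}|a\rangle^A|c\rangle^C$.

We prove our upper bounds over a larger set of families.

**Definition 1 (Contractive family).** A family $V$ is *contractive* if $\|V(v)\|_4\le|v|$ for all $v$.

Orthonormal families are contractive because $\|\cdot\|_4\le\|\cdot\|_2$.

Now fix $d\ge2$ and parametrize $0\le t\le1/(d+1)$ by
$$
t=\frac{2\theta}{d(1+\theta^2)+2\theta},\qquad 0\le\theta\le1. \tag{4}
$$
Then $W(t)=(I+\theta\Pi)^2/\zeta$ with $\zeta=d^2(1+\theta^2)+2d\theta$. The *Werner map* $\mathcal W_t$ is given by the family $d\,\zeta^{-1/2}(e_{ij}+\theta e_{ji})$. It is the map written $d(\Gamma_t^c)^\dagger$ in [2]. For a family $V=(V_{ij})_{i,j=1}^d$, set
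$$
X=\sum_{i,j}e_{ij}\otimes V_{ij},\qquad Y=\sum_{i,j}e_{ij}\otimes V_{ji},\qquad F_\theta=\|X+\theta Y\|_4^4 .
$$
By (3), $\upsilon_2(\mathcal W_t)^2$ is the supremum of $F_\theta/\zeta^2$ over orthonormal families.

### B. Explicit lower bound

The *canonical family* $V_{ij}=e_{ij}$ is orthonormal and describes the canonical purification. It has $X=d\,\Phi$ and $Y=\Pi$. Thus $X+\theta Y$ has one singular value $d+\theta$ and $d^2-1$ singular values $\theta$, and $F_\theta$ takes the value
$$
F_\theta^\star=(d+\theta)^4+(d^2-1)\theta^4 . \tag{5}
$$

### C. Explicit upper bound

Call $V$ *symmetric* if $V_{ij}^T=V_{ji}$. The canonical family is symmetric. Any contractive family can be replaced by the symmetric family
$$
\widetilde V_{ij}=2^{-1/4}\begin{pmatrix}0&V_{ij}\\ V_{ji}^T&0\end{pmatrix}.
$$
This is contractive, since $\|\widetilde V(v)\|_4^4=\frac12\|V(v)\|_4^4+\frac12\|V(\Pi v)\|_4^4$. It has the same $F_\theta$, since the two blocks of $\widetilde X+\theta\widetilde Y$ are $2^{-1/4}(X+\theta Y)$ and its transpose.

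Let $\operatorname{Tr}_1$ be the partial trace over $\mathbb C^d$, and define the Hermitian matrices
$$
R=\operatorname{Tr}_1XX^\dagger=\operatorname{Tr}_1YY^\dagger=\sum_{i,j}V_{ij}V_{ij}^\dagger,\qquad
S=\operatorname{Tr}_1XY^\dagger=\sum_{i,j}V_{ij}V_{ji}^\dagger .
$$
Put $D=\|R\|_2^2$ and $U=\|R+S\|_2^2$. The canonical family has $R=dI$ and $S=I$, so $D=d^3$ and $U=d(d+1)^2$.

The last two estimates in the next lemma adapt Faraji's endpoint argument [3] to contractive families.

**Lemma 2 (Four sharp inequalities).** Let $\kappa=d+2+\frac2{d+1}$. Among symmetric contractive families, the canonical family maximizes each of
$$
F_0+D,\qquad F_0-dD,\qquad F_1+2U,\qquad F_1-\kappa U .
$$

*Proof.* Let $g,g_1,g_2$ be independent standard complex Gaussian vectors in $\mathbb C^d$.

(i) Averaging $V(g\otimes g_1)V(g\otimes g_1)^\dagger$ over $g_1$ gives $\sum_{i,k}\langle i|g\rangle\langle g|k\rangle(XX^\dagger)_{ik}$, where the subscripts denote blocks. Wick's formula then gives
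$$
F_0+D=\mathbb E\operatorname{Tr}\big[V(g\otimes g_1)V(g\otimes g_1)^\dagger\,V(g\otimes g_2)V(g\otimes g_2)^\dagger\big].
$$
By Hölder's inequality the integrand is at most $|g|^4|g_1|^2|g_2|^2$. The canonical family attains this bound.

(ii) Averaging $XX^\dagger$ over conjugation by the $d^2$ Weyl unitaries on the first factor gives $I\otimes R/d$. Hence $XX^\dagger\le d\,I\otimes R$. Taking the trace against $XX^\dagger$ gives $F_0\le dD$. For the canonical family both sides equal $d^4$.

(iii) Let $Z_{ij}=V_{ij}+V_{ji}$. Then $\sum Z_{ij}Z_{ij}^\dagger=2(R+S)$, and by symmetry $\sum Z_{ij}^\dagger Z_{ij}$ is its transpose. Write $V(g\otimes g)=\frac12Z(g\otimes g)$ and expand $\mathbb E\|V(g\otimes g)\|_4^4$ into 24 Wick pairings.

Sixteen pairings join each factor $Z$ to both factors $Z^\dagger$, and each contributes $F_1/16$. The other eight join each $Z$ to a single $Z^\dagger$, and each contributes $U/4$. Thus
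$$
F_1+2U=\mathbb E\|V(g\otimes g)\|_4^4\le\mathbb E|g|^8,
$$
with equality for the canonical family.

(iv) Let $\tau:\mathcal L(\mathrm{Sym}^2\mathbb C^d)\to\mathcal L(\mathbb C^d)$ be the partial trace. Expanding the projector $(I+\Pi)/2$ gives
$$
\tau\tau^\dagger(T)=\tfrac14\big[(d+2)T+\operatorname{Tr}(T)I\big].
$$
Its eigenvalue is $(d+2)/4$ on traceless matrices and $(d+1)/2$ on $I$.

The operator $G=\sum|ij\rangle\langle kl|\otimes Z_{ij}Z_{kl}^\dagger$ is supported on $\mathrm{Sym}^2\mathbb C^d$ in its first factor, and $\|G\|_2^2=\|\sum Z_{ij}^\dagger Z_{ij}\|_2^2=4U$. Its image $(\tau\otimes\mathrm{id})(G)=(X+Y)(X+Y)^\dagger$ has squared norm $F_1$. The component of this image along $I$ in the first factor is $\frac2dI\otimes(R+S)$, with squared norm $4U/d$. Since $\tau^\dagger(\tau\tau^\dagger)^{-1}\tau$ is an orthogonal projection,
$$
4U\ge\frac4{d+2}\Big(F_1-\frac{4U}d\Big)+\frac2{d+1}\cdot\frac{4U}d .
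$$
This rearranges to $F_1\le\kappa U$. For the canonical family both sides equal $d(d+1)(d^2+3d+4)$. ∎

For intermediate $\theta$, we write $F_\theta$ as a nonnegative combination of these four functions minus a sum of squares.

**Proposition 3 (Optimality of the canonical family).** For $0\le\theta\le1$, every contractive family satisfies $F_\theta\le F_\theta^\star$.

*Proof.* We may assume that $V$ is symmetric, so that $X^T=X$ and $Y^T=Y$.

*Step 1: Expansion.* Define
$$
f_1=\operatorname{Re}\operatorname{Tr}(XX^\dagger XY^\dagger),\quad
f_2=\operatorname{Re}\operatorname{Tr}(XY^\dagger XY^\dagger),\quad
f_3=\operatorname{Tr}(XX^\dagger YY^\dagger),
$$
$$
f_4=\operatorname{Re}\operatorname{Tr}(YY^\dagger XY^\dagger),\qquad f_5=\|Y\|_4^4 .
$$
Transposition shows that also $f_3=\operatorname{Tr}(X^\dagger XY^\dagger Y)$. Therefore
$$
F_\theta=F_0+4\theta f_1+\theta^2(2f_2+4f_3)+4\theta^3f_4+\theta^4f_5. \tag{6}
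$$
The following matrices vanish for the canonical family:
$$
N_0=S-\tfrac1dR,\qquad N_1=XY^\dagger+YX^\dagger-\tfrac2dXX^\dagger-\tfrac2dI\otimes N_0,
$$
$$
N_2=YY^\dagger-\tfrac1dI\otimes R,\qquad N_3=XY^\dagger-YX^\dagger .
$$
Using $\operatorname{Tr}_1N_1=\operatorname{Tr}_1N_2=0$, we find
$$
\begin{aligned}
\|N_1\|_2^2&=2f_2+2f_3-\tfrac8df_1+\tfrac4{d^2}F_0-\tfrac4d\|N_0\|_2^2,\\
\operatorname{Tr}N_1N_2&=2f_4-\tfrac2df_3-\tfrac2d\operatorname{Tr}RN_0,\\
\|N_2\|_2^2&=f_5-\tfrac1dD,\\
\|N_3\|_2^2&=2f_3-2f_2,\\
U&=(1+\tfrac1d)^2D+2(1+\tfrac1d)\operatorname{Tr}RN_0+\|N_0\|_2^2 .
\end{aligned} \tag{7}
$$

*Step 2: An identity.* Put
$$
\beta=\frac{\theta(d+\theta)(d+2\theta)}{(d+1)(d+2)},\qquad h=\frac{\theta(1-\theta)}{(d+1)(d+2)},
$$
and define the nonnegative numbers
$$
\begin{aligned}
x&=\tfrac d2(\theta-\beta)=\tfrac{dh}2(3d+2+2\theta), &
y&=\beta-\theta^3=dh\,\big(d+(d+3)\theta\big),\\
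z&=\beta-\theta^4=y+\theta^3(1-\theta), &
\gamma&=x+\theta^2-\beta=\tfrac h2(d+2)(d+2\theta).
\end{aligned}
$$
Also set
$$
\alpha=1-\beta+\frac{4x}{d^2},\qquad \xi=\frac{2(d+1)y}{d^2}-\frac zd,
$$
$$
\mathcal Q=x\|N_1\|_2^2+2y\operatorname{Tr}N_1N_2+z\|N_2\|_2^2+\gamma\|N_3\|_2^2+\Big(\frac{4x}d-\frac{2y}{d+1}\Big)\|N_0\|_2^2 .
$$
We claim that
$$
F_\theta=(\alpha F_0+\xi D)+\Big(\beta F_1-\frac{2y}{d+1}U\Big)-\mathcal Q. \tag{8}
$$
Substitute (6) and (7). The coefficients of $F_0$, $f_1$, $f_2$, $f_4$, $f_5$, $D$, $\operatorname{Tr}RN_0$ and $\|N_0\|_2^2$ agree directly by the definitions. For $f_3$ we need $2x+2\gamma-4y/d=4(\beta-\theta^2)$, and both sides equal $4h(d^2-2\theta)$.

*Step 3: Signs.* Since $d+(d+3)\theta\le2d+3\le3d+2$, we have $y\le2x$. So the coefficient of $\|N_0\|_2^2$ in $\mathcal Q$ is nonnegative. Expansion gives
$$
xz-y^2=\frac{dh^2}2\Big[d^3(1-\theta+\theta^2)+d^2(1+\theta)(2-\theta+2\theta^2)+6d\theta(1+\theta^2)+4\theta^2(1+\theta)\Big]\ge0 .
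$$
Hence $\mathcal Q\ge0$, with equality for the canonical family.

Next, $\alpha=1-\theta+2x(d+2)/d^2$. Using $y\le z$ and $y\le2x$, we get
$$
-\alpha\le-\frac{\theta^3(1-\theta)}d=\frac{y-z}d\le\xi\le\frac{(d+2)y}{d^2}\le\alpha .
$$
Thus the first bracket in (8) is a nonnegative combination of $F_0+D$ and $F_0-dD$. Since $0\le2y/(d+1)\le\beta$, the second bracket is a nonnegative combination of $F_1+2U$ and $F_1-\kappa U$. By Lemma 2, the canonical family maximizes both brackets. It also minimizes $\mathcal Q$, so it maximizes $F_\theta$. ∎

**Theorem 4 (Closed form for Werner states).** For $d\ge2$ and $0\le t\le1/(d+1)$, with $\theta$ as in (4),
$$
\mathrm{EoP}_2(W(t))=-\log\upsilon_2(\mathcal W_t)^2=\log\frac{\big(d^2(1+\theta^2)+2d\theta\big)^2}{(d+\theta)^4+(d^2-1)\theta^4}.
$$

*Proof.* Orthonormal families are contractive, so Proposition 3 matches the lower bound (5). ∎

At $\theta=1$ this is the value $\log\frac{4d(d+1)}{d^2+3d+4}$ found in [3].

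## III. Strong Multiplicativity of $\upsilon_2(\mathcal W_t)$

An arbitrary second map can be absorbed into a contractive family. A related observation for classical states, that the blocks of a joint purification purify the partner, is used in [4].

**Lemma 5 (Absorbing the second map).** If the supremum of $\|\sum_iM_i\otimes V_i\|_4$ over contractive families is attained by an orthonormal family, then $\Omega_M$ is strongly multiplicative.

*Proof.* Let $\Omega_L\ne0$ be a CP map, and let $c_L$ be the supremum of $\|\sum_kL_k\otimes V_k\|_4$ over orthonormal families. Define $c_M$ in the same way. Given an orthonormal family $(V_{ik})$, set
$$
\widehat V_i=c_L^{-1}\sum_kL_k\otimes V_{ik}.
$$
For each unit vector $v$, the family $(\sum_iv_iV_{ik})_k$ is orthonormal. Hence $\|\widehat V(v)\|_4\le1$, so $\widehat V$ is contractive. By hypothesis,
$$
\Big\|\sum_{i,k}M_i\otimes L_k\otimes V_{ik}\Big\|_4=c_L\Big\|\sum_iM_i\otimes\widehat V_i\Big\|_4\le c_Mc_L .
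$$
By (3), $\upsilon_2(\Omega_M\otimes\Omega_L)\le\upsilon_2(\Omega_M)\upsilon_2(\Omega_L)$. Product families give the reverse inequality. ∎

**Theorem 6 (Strong additivity for Werner states).** For $d\ge2$ and $0\le t\le1/(d+1)$, the map $\mathcal W_t$ is strongly multiplicative. In particular, for every bipartite state $\sigma$,
$$
\mathrm{EoP}_2(W(t)\otimes\sigma)=\mathrm{EoP}_2(W(t))+\mathrm{EoP}_2(\sigma).
$$

*Proof.* Combine Proposition 3 with Lemma 5. ∎

For $d=2$ these are the Werner states with singlet weight at most $1/4$. They include the states for which the von Neumann quantity is shown to be non-additive in [5].

## IV. A General Criterion for Strong Multiplicativity

A CP map is *entanglement breaking* if its Choi matrix is separable. Equivalently, it has the form $Z\mapsto\sum_kR_k\operatorname{Tr}(S_kZ)$ with $R_k,S_k\ge0$. King [10] proved multiplicativity of $\nu_p$ for entanglement-breaking channels. Here the property is needed only for $\mathcal N^\dagger\circ\mathcal N$.

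**Theorem 7 (Entanglement-breaking criterion).** Let $\mathcal N$ be a CP map with input dimension $d$. Suppose that $\mathcal N^\dagger\circ\mathcal N$ or $(\mathcal N^c)^\dagger\circ\mathcal N^c$ is entanglement breaking. Then $\mathcal N$ is strongly multiplicative, and
$$
\upsilon_2(\mathcal N)=\max\big\{\|\mathcal N(I/d)\|_2,\ \|\mathcal N^c(I/d)\|_2\big\}. \tag{9}
$$

*Proof.* Write $\mathcal N=\Omega_M$. Transposing all $M_i$ and $V_i$ exchanges $\mathcal N$ with $\mathcal N^c$. It preserves orthonormality, contractivity and $\|\sum_iM_i\otimes V_i\|_4$. In checking (9) and the hypothesis of Lemma 5, we may therefore assume that
$$
\mathcal N^\dagger\mathcal N(Z)=\sum_kR_k\operatorname{Tr}(S_kZ),\qquad R_k,S_k\ge0 .
$$

Let $V$ be contractive. Then $\|\Omega_V(|v\rangle\langle v|)\|_2\le|v|^2$, and so $\|\Omega_V(T)\|_2\le\operatorname{Tr}T$ for all $T\ge0$. Put $X=\sum_iM_i\otimes V_i$ and $G=\sum_{i,j}e_{ij}\otimes V_iV_j^\dagger$, so that $XX^\dagger=(\mathcal N\otimes\mathrm{id})(G)$. By the Cauchy–Schwarz inequality,
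$$
\begin{aligned}
\|X\|_4^4&=\operatorname{Tr}\big[G\,(\mathcal N^\dagger\mathcal N\otimes\mathrm{id})(G)\big]
=\sum_k\operatorname{Tr}\big[\Omega_V(R_k^T)\,\Omega_V(S_k^T)\big]\\
&\le\sum_k\operatorname{Tr}R_k\operatorname{Tr}S_k=\operatorname{Tr}\mathcal N^\dagger\mathcal N(I)=\|\mathcal N(I)\|_2^2 .
\end{aligned}
$$
The orthonormal family of rows $V_i=\langle i|$ attains this bound, so Lemma 5 applies. The family of columns $V_i=|i\rangle$ gives the value $\|\mathcal N^c(I)\|_2^2$, which therefore cannot be larger. This proves (9). ∎

**Corollary 8 (Maps satisfying the criterion).** Theorem 7 applies to:

1. every CP map satisfying (2), including the depolarizing and transpose-depolarizing channels and their complements;
2. every CP map with two-dimensional input;
3. every entanglement-breaking CP map.

In particular, if $\rho^{AC}$ has rank at most two, then for every bipartite state $\sigma$,
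$$
\mathrm{EoP}_2(\rho\otimes\sigma)=\min\{S_2(A)_\rho,S_2(C)_\rho\}+\mathrm{EoP}_2(\sigma).
$$

*Proof.* For $\mathcal N=\Omega_M$, define an operator $K$ on $\mathbb C^d\otimes\mathbb C^d$ by
$$
\langle j,l|K|i,k\rangle=\operatorname{Tr}(M_iM_j^\dagger M_kM_l^\dagger)=\langle l|\,\mathcal N^\dagger\mathcal N(e_{ij})\,|k\rangle .
$$
This is a partial transpose of the Choi matrix of $\mathcal N^\dagger\mathcal N$. It is Hermitian, and it commutes with $\Pi$ by cyclicity of the trace. Replacing $M_i$ by $M_i^T$ exchanges $j$ and $l$, so the corresponding operator for $\mathcal N^c$ is $\Pi K$.

(1) Condition (2) says that $K=bI+a\Pi$. Passing to the complement exchanges $a$ and $b$, so assume $a\le b$. With $g$ a standard complex Gaussian vector,
$$
aZ+b\operatorname{Tr}(Z)I=a\,\mathbb E\big[\,|g\rangle\langle g|\,\langle g|Z|g\rangle\big]+(b-a)\operatorname{Tr}(Z)I ,
$$
which is entanglement breaking. The listed channels satisfy (2) by [2].

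(2) Binary quadratic forms factor over $\mathbb C$. Hence every symmetric vector in $\mathbb C^2\otimes\mathbb C^2$ has the form $w=u\otimes v+v\otimes u$, and
$$
\langle w|K|w\rangle=2\|M(u)^\dagger M(v)\|_2^2+2\|M(u)M(v)^\dagger\|_2^2\ge0 .
$$
So $K$ and $\Pi K$ are both positive semidefinite on the symmetric subspace. On the one-dimensional antisymmetric subspace they have opposite signs. One of the two is therefore positive semidefinite. The corresponding two-qubit Choi matrix has positive partial transpose, and so is separable [11].

(3) An entanglement-breaking map followed by a CP map is entanglement breaking.

The last statement follows from item 2 and (9), since $\rho$ has a qubit purifying system. ∎

## V. Failure of Multiplicativity for General Maps

Fix $1<p\le\infty$. Put $q=2p$ and let $q'$ be its conjugate exponent.

We place the matrices of a given CP map in the cells of a large grid, in a pseudorandom pattern. A purification can attach a phase to each cell. For two copies, these phases can encode an entangled input of the given map. For one copy, we show that no purification does essentially better than encoding a single input.

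### A. The states

Let $m\ge2$, and let $(M_j)_{j\in\mathbb Z_m}$ be $d\times d$ matrices with $\sum_j\|M_j\|_2^2=m$. Write $\nu=\nu_p(\Omega_M)$. For $\ell\ge1$, put $n=m^{\ell+1}$ and label each pair $r,s\in\mathbb Z_m^{\ell+1}$ by
$$
\chi(r,s)=r_0+s_0+\sum_{i=1}^\ell r_is_i\in\mathbb Z_m .
$$
Each label occurs $n^2/m$ times. Hence
$$
\rho_{M,\ell}=\frac1{n^2}\sum_{r,s}|M_{\chi(r,s)}\rangle\langle M_{\chi(r,s)}|^{A_0C_0}\otimes|r\rangle\langle r|^{A_1}\otimes|s\rangle\langle s|^{C_1}
$$
is a state on $A_0A_1:C_0C_1$. Its matrix family is $(M_{\chi(r,s)}\otimes e_{rs})_{r,s}$. Let $\omega=e^{2\pi i/m}$.

We need two standard estimates. The first is a form of Lindsey's lemma, and the second is a block-norm inequality as in [12].

**Lemma 9 (Pseudorandomness of the labels).** The $n\times n$ matrix $\Delta_j(r,s)=\mathbf 1[\chi(r,s)=j]-1/m$ satisfies $\|\Delta_j\|_\infty\le n2^{-\ell/2}$.

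*Proof.* We have $\Delta_j(r,s)=\frac1m\sum_{a\ne0}\omega^{-aj}\omega^{a\chi(r,s)}$. For $a\neq 0$, the matrix $H=(\omega^{auv})_{u,v\in\mathbb Z_m}$ has $(HH^\dagger)_{uu'}=m\,\mathbf 1[a(u-u')=0]$. Thus $\|H\|_\infty^2=m\gcd(a,m)\le m^2/2$. The matrix $(\omega^{a\chi(r,s)})$ is the tensor product of $H^{\otimes\ell}$ with a rank-one matrix of norm $m$. Its norm is therefore at most $n2^{-\ell/2}$, and the triangle inequality finishes the proof. ∎

**Lemma 10 (Matrix coefficients).** For matrices $Z_j$ of any common size,
$$
\Big\|\sum_jM_j\otimes Z_j\Big\|_q^2\le\nu\sum_j\|Z_j\|_2^2 .
$$

*Proof.* A block row satisfies $\|(B_1,\dots,B_k)\|_q^2=\|\sum_iB_iB_i^\dagger\|_p\le\sum_i\|B_i\|_q^2$, and the same bound holds for block columns. So the squared $q$-norm of a block matrix is at most the sum of the squared $q$-norms of its blocks. Here the blocks are $\sum_j(Z_j)_{ab}M_j$, with squared norm at most $\nu\sum_j|(Z_j)_{ab}|^2$ by (3). ∎

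### B. Upper bound for one copy

In the spirit of dense model arguments [13], we replace the label of each cell by an average over all labels. The error does not depend on the size of the ancillas.

**Proposition 11 (One copy).** $\displaystyle\limsup_{\ell\to\infty}\upsilon_p(\rho_{M,\ell})\le\nu/m$.

*Proof.* Let $(V_{rs})$ be orthonormal, and put
$$
X=\frac1n\sum_{r,s}M_{\chi(r,s)}\otimes e_{rs}\otimes V_{rs},
$$
so that $\|X\|_2=1$. Fix an integer $k\ge1$, and set $h=2^{\ell/4}$ and $\delta=mk/h$. We show that
$$
\|X\|_q\le k^{1/q-1/2}+\sqrt{2\delta}+\sqrt{\nu/m+\delta}. \tag{10}
$$
Since $q>2$, the claim then follows from (3) by letting $\ell\to\infty$ and then $k\to\infty$.

*Step 1: A test matrix of low rank.* Let $X_k$ keep the $k$ largest singular values of $X$. Then $\|X-X_k\|_\infty\le k^{-1/2}$ and $\|X-X_k\|_2\le1$, so $\|X-X_k\|_q\le k^{1/q-1/2}$.

Using the same singular vectors, choose $Y$ of rank at most $k$ with $\|Y\|_{q'}=1$ and $\langle Y,X\rangle=\|X_k\|_q$. Then $\|Y\|_2\le1$, and we can factor
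$$
Y=PQ^\dagger,\qquad \|P\|_2^2=\|Q\|_2^2=\|Y\|_1\le k .
$$
Define $Y^j$ by $\langle Y^j,Z\rangle=\langle Y,M_j\otimes Z\rangle$ for all $Z$. By Hölder's inequality and Lemma 10,
$$
\sum_j\|Y^j\|_2^2=\Big\langle Y,\sum_jM_j\otimes Y^j\Big\rangle\le\Big(\nu\sum_j\|Y^j\|_2^2\Big)^{1/2}.
$$
Writing $Y^j=\sum_{r,s}e_{rs}\otimes Y^j_{rs}$, we obtain
$$
\sum_{j,r,s}\|Y_{rs}^j\|_2^2\le\nu. \tag{11}
$$

*Step 2: Heavy rows and columns.* Let $P_r$ consist of the rows of $P$ with grid index $r$, and define $Q_s$ in the same way. Call $r$ *light* if $\|P_r\|_2^2\le h/n$, and call $s$ *light* if $\|Q_s\|_2^2\le h/n$. Then
$$
\sum_{r\text{ light}}\|P_r\|_2^4\le\frac{hk}n,\qquad\sum_{s\text{ light}}\|Q_s\|_2^4\le\frac{hk}n. \tag{12}
$$
At most $kn/h$ indices of each kind are not light, so at most $2kn^2/h$ cells have such an index. Each cell of $X$ has squared 2-norm at most $m/n^2$. These cells therefore contribute at most $\sqrt{2\delta}$ to $|\langle Y,X\rangle|$.

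The remaining cells contribute $\frac1n\sum_{r,s\text{ light}}\langle Y_{rs}^{\chi(r,s)},V_{rs}\rangle$. By Cauchy–Schwarz, its squared modulus is at most
$$
\sum_{r,s\text{ light}}\|Y_{rs}^{\chi(r,s)}\|_2^2
=\frac1m\sum_j\sum_{r,s\text{ light}}\|Y_{rs}^j\|_2^2+\sum_j\sum_{r,s\text{ light}}\Delta_j(r,s)\,\|Y_{rs}^j\|_2^2 . \tag{13}
$$
The first term on the right is at most $\nu/m$ by (11).

*Step 3: The pseudorandom term.* Split $P_r$ and $Q_s$ into blocks $P_{ra}$ and $Q_{sb}$ according to the indices $a,b\in\{1,\dots,d\}$ of $A_0$ and $C_0$. Then
$$
Y_{rs}^j=\sum_{a,b}\overline{(M_j)_{ab}}\,P_{ra}Q_{sb}^\dagger=\widehat P_{jr}\widehat Q_s^\dagger ,
$$
where $\widehat P_{jr}=\big(\sum_a\overline{(M_j)_{ab}}P_{ra}\big)_b$ and $\widehat Q_s=(Q_{sb})_b$ are block rows. Hence
$$
\|Y_{rs}^j\|_2^2=\big\langle\widehat P_{jr}^\dagger\widehat P_{jr},\ \widehat Q_s^\dagger\widehat Q_s\big\rangle .
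$$
For fixed $j$, this is the inner product of a vector depending only on $r$ with a vector depending only on $s$. Their norms are at most $\|M_j\|_2^2\|P_r\|_2^2$ and $\|Q_s\|_2^2$, respectively.

For vectors in any Hilbert space,
$$
\Big|\sum_{r,s}\Delta_j(r,s)\langle u_r,v_s\rangle\Big|\le\|\Delta_j\|_\infty\Big(\sum_r|u_r|^2\Big)^{1/2}\Big(\sum_s|v_s|^2\Big)^{1/2}.
$$
By Lemma 9 and (12), the last term of (13) is thus at most
$$
\sum_j\frac n{h^2}\,\|M_j\|_2^2\,\frac{hk}n=\delta .
$$
This proves (10). ∎

### C. Lower bound for two copies

**Proposition 12 (Two copies).** For every $\ell$,
$$
\upsilon_p(\rho_{M,\ell}^{\otimes2})\ge\Big\|\frac1{m^2}\sum_{j,j'}\omega^{jj'}M_j\otimes M_{j'}\Big\|_q^2 .
$$

*Proof.* Abbreviate $\chi=\chi(r,s)$ and $\chi'=\chi(r',s')$. The family $\omega^{\chi\chi'}e_{rs}\otimes e_{r's'}$ is orthonormal. By (3), $\upsilon_p(\rho_{M,\ell}^{\otimes2})$ is at least the squared $q$-norm of
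$$
\frac1{n^2}\sum_{r,s,r',s'}\omega^{\chi\chi'}M_\chi\otimes M_{\chi'}\otimes(e_{rs}\otimes e_{r's'})^{\otimes2}.
$$
Compress the last four factors on both sides by the unit vector $\frac1n\sum_{r,r'}|r,r',r,r'\rangle$. This cannot increase the norm, and it replaces each $(e_{rs}\otimes e_{r's'})^{\otimes2}$ by $n^{-2}$. Each pair of labels occurs $n^4/m^2$ times, which gives the stated matrix. ∎

**Theorem 13 (Non-additivity at every order $p>1$).** For every $1<p\le\infty$ and every integer $d\ge2$, there is a finite dimensional bipartite state $\rho_d$ with
$$
\upsilon_p(\rho_d)\le\frac{21}{d^2},\qquad\upsilon_p(\rho_d^{\otimes2})\ge\frac1{2d^{3+1/p}}. \tag{14}
$$
Consequently,
$$
2\,\mathrm{EoP}_p(\rho_d)-\mathrm{EoP}_p(\rho_d^{\otimes2})\ge\log d-\frac p{p-1}\log882,
$$
and
$$
\limsup_{d\to\infty}\frac{\mathrm{EoP}_p(\rho_d^{\otimes2})}{\mathrm{EoP}_p(\rho_d)}\le\frac32+\frac1{2p}.
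$$

*Proof.* Let $m=\lceil d^{1+1/p}\rceil$. Lemma 14 in the Appendix gives real $d\times d$ matrices $(G_a)_{a\in\mathbb Z_m}$ with $\sum_a\|G_a\|_2^2=m$ and $\nu_p(\Omega_G)<21m/d^2$.

The Fourier matrix $\mathsf F=(\omega^{jj'}/\sqrt m)$ is symmetric and unitary. Let $T$ be a square root of $\mathsf F^{-1}$ that is a polynomial in $\mathsf F$. Then $T$ is symmetric and unitary, and $T^T\mathsf FT=I$. Set $M_j=\sum_aT_{ja}G_a$. This unitary change of basis preserves the normalization and $\nu_p$. By Proposition 11, the state $\rho_d=\rho_{M,\ell}$ satisfies the first bound in (14) once $\ell$ is large enough.

The matrix in Proposition 12 equals $m^{-3/2}\sum_aG_a\otimes G_a$. As in [8], we test it on the maximally entangled vector. Since $G_a$ is real, $\langle\Phi|G_a\otimes G_a|\Phi\rangle=\|G_a\|_2^2/d$. The matrix therefore has operator norm at least $1/(d\sqrt m)$. The second bound in (14) follows from $m\le2d^{1+1/p}$.

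The remaining statements follow from (14) and (1). ∎

## VI. Discussion and Open Problems

The positive results share one mechanism. After the second state is absorbed, only the constraint $\|V(v)\|_4\le|v|$ remains, and strong multiplicativity holds whenever this relaxation is exact. It is exact for the maps of Theorem 7 and for Werner states with $t\ge0$. Theorem 13 shows that it cannot be exact for all maps.

At $p=\infty$, Uhlmann's theorem gives
$$
\upsilon_\infty(\rho)=\max_{\sigma^A,\tau^C}\big\|\sqrt\rho\,\sqrt{\sigma\otimes\tau}\big\|_1^2 .
$$
Theorem 13 therefore also shows that the maximal fidelity with product states is not multiplicative.

Three questions remain. The first concerns Werner states with $t<0$, which we have not settled: the coefficients in (8) no longer have the required signs there.

The second is the largest possible violation. The reflected entropy bound of Akers, Faulkner, Lin and Rath [14] implies $\mathrm{EoP}_2(\rho^{\otimes n})\ge\frac n2\mathrm{EoP}_2(\rho)$. Together with Theorem 13, it places the infimum of the ratio of the regularized value to the one-copy value in $[1/2,7/8]$.

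The third is the smallest counterexample at $p=2$. The states in Theorem 13 are very large, while Corollary 8 shows only that both states in a violating pair must have rank at least three.

## Appendix: A Gaussian Family with Small Output Norm

The following is a real Gaussian version, with explicit constants, of the estimate of Aubrun, Szarek and Werner [9].

**Lemma 14 (Gaussian family).** Let $d\ge2$, $1<p\le\infty$ and $m=\lceil d^{1+1/p}\rceil$. There are $m$ real $d\times d$ matrices $G_a$ with $\sum_a\|G_a\|_2^2=m$ and $\nu_p(\Omega_G)<21m/d^2$.

*Proof.* We use the Chevet–Gordon inequality [15]. If $\mathcal T$ is a compact subset of the Euclidean unit ball of $\mathbb R^N$ and $g_1,\dots,g_m$ are independent standard Gaussian vectors in $\mathbb R^N$, then
$$
\mathbb E\max_{v\in\mathbb R^m,\,|v|=1}\ \max_{y\in\mathcal T}\sum_av_a\langle g_a,y\rangle\le\sqrt m+\mathbb E\max_{y\in\mathcal T}\langle g_1,y\rangle .
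$$
Let the $G_a$ have independent standard real Gaussian entries. The inequality, applied to the columns of one matrix, gives $\mathbb E\|G_1\|_\infty\le2\sqrt d$.

Next take $\mathcal T$ to be the real unit ball of the norm dual to $\|\cdot\|_{2p}$, which lies in the Euclidean unit ball. Let $L$ be the maximum of $\|G(v)\|_{2p}$ over real unit vectors $v$. Then
$$
\mathbb EL\le\sqrt m+2d^{1/2+1/(2p)}\le3\sqrt m .
$$
Let $H=(\sum_a\|G_a\|_2^2)^{1/2}$. By the Gaussian Poincaré inequality $\operatorname{Var}H\le1$, so $(\mathbb EH)^2\ge md^2-1\ge\frac78md^2$.

Some realization has $H>0$ and $L/H\le\mathbb EL/\mathbb EH$. Rescale it so that $H^2=m$. Then $L^2\le72m/(7d^2)$. Splitting a complex vector into real and imaginary parts gives
$$
\nu_p(\Omega_G)\le2L^2\le\frac{144\,m}{7d^2}<\frac{21m}{d^2}. \qquad\blacksquare
$$
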